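\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\bth}{\bm{\theta}}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Low-Rank Recovery in Widely Separated MIMO Radar at Any Constant Range Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix completion lowers the sampling rate of widely separated multiple-input-multiple-output (WS-MIMO) radar, provided that no target leaves its range cell during the processing interval. We remove this restriction. In the stop-and-go model with periodic band-limited delays, the $Q\times n$ data matrix of $K$ targets with arbitrary constant range rates splits into blocks of rank at most $K$ once its equalized fast-time spectrum is read along diagonals. We deduce that, with high probability, $O(\kappa^2K(Q+n)\log^5(Qn))$ random time samples, denser near the ends of the interval, let a singular value projection algorithm recover every such matrix stably. Here $\kappa$ is the ratio of the largest to the smallest spectral magnitude of the known code. No separation, coherence or duty-cycle condition is needed. Standard completion needs $\Omega(m(Q+n)/\kappa^2)$ samples for one target crossing $m\le\min(Q,n)$ cells. Two lower bounds limit further progress. For codes of bounded length and $2K\le Q\le n$, no fixed sampling pattern beats our count by more than the logarithmic factor. For accelerating targets and $n\ge16$, every lossless linear rearrangement into blocks of exact rank at most one per target has total side length at least $2Q\sqrt n$. This is attained when $n$ is a square.
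\end{abstract}

\section{Introduction}

A widely separated multiple-input-multiple-output (WS-MIMO) radar views each target from many directions and combines the echoes at a fusion center \cite{haimovich}. Every transmit-receive (Tx-Rx) pair produces its own stream of samples, which makes acquisition and transfer expensive. Matrix completion (MC) \cite{candes} reduces this cost without placing the targets on a grid. It was applied to colocated arrays in \cite{mimomc} and to WS-MIMO radar by Sun, Hu, Mishra and Petropulu \cite{sun}.

In \cite{sun}, each pair forms a matrix from $Q$ pulses and $n=N+L$ fast-time samples, where $N$ is the code length and $L$ is the delay spread of the surveillance area. If each of the $K$ targets stays in one range cell during the coherent processing interval (CPI), this matrix has rank at most $K$. Its coherence $\mu$ is bounded there in terms of the Doppler separation, the code sidelobes and the ratio $n/N$. The best general guarantees for nuclear norm minimization, stated for real matrices, now use $O(\mu K(Q+n)\log(Q+n))$ samples \cite{hariri,yan}. For square matrices, this order is minimax optimal given only rank and coherence \cite{hariri}. A substantial improvement must therefore change the matrix being completed.

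The slow-target assumption is restrictive. Even the target simulated in \cite{sun}, moving at $14$ m/s for $3.2$ s, can change its bistatic range by up to three cells. Such \emph{range migration} is known to raise the rank of radar data \cite{borcea}. The keystone transform \cite{perry} corrects it, but interpolates between pulses and needs the Doppler ambiguity number. Sub-Nyquist methods handle migration caused by known platform motion \cite{aberman}, or assume that there is none \cite{barilan,heckel}. Guarantees without a separation condition exist for one-dimensional exponential sums \cite{cai,chenprice}, and convex methods exist for off-grid lines in images \cite{polisano}. We know of no earlier efficient method with a stable, gridless and separation-free guarantee for migrating targets at a sample count nearly linear in $K(Q+n)$ for every duty cycle $N/n$.

In this paper, we give such a method and bound how far it can be taken. All results use the model of Section~\ref{sec:model}.
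\begin{enumerate}
\item For a known code without spectral nulls, one fixed invertible linear map turns the data of any $K$ targets with constant range rates into blocks of rank at most $K$ (Proposition~\ref{prop:rank}). It involves no interpolation between pulses and is unaffected by Doppler aliasing.
\item All such data matrices are recovered from $O(\kappa^2K(Q+n)\log^5(Qn))$ random samples whose rate depends on the pulse index (Theorem~\ref{thm:main}). Here $\kappa$ measures the spectral flatness of the code. The program of \cite{sun} provably pays both for migration and for a low duty cycle (Proposition~\ref{prop:nnm}).
\item For codes of bounded length and $2K\le Q\le n$, our count is optimal among fixed sampling patterns up to the logarithmic factor (Proposition~\ref{prop:info}).
\item The exact structure ends at constant range rate. Once acceleration is allowed, no lossless linear rearrangement into rank-one blocks is smaller than reshaping each pulse into a square, for $n\ge16$ (Theorem~\ref{thm:acc}).
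\end{enumerate}

Migration multiplies slow time by frequency, and we write this product as a difference of two squares, as in the chirp transform \cite{bluestein}. Equivalently, a target track is the cross-Wigner distribution of two chirps. This reverses the usual practice of detecting chirps as lines \cite{barbarossa}. A time sample then behaves like a measurement of small operator norm in quantum tomography \cite{liu,ohliger}. Our concentration argument follows \cite{rv,liu}, with the uniform convexity idea of \cite{gmpt} and a covering argument in the style of \cite{zhang}. The iteration and its analysis follow \cite{jain,blumensath}. The new ingredients are the diagonal tiling of the radar data, the norm that handles all tiles at once, and the obstruction for acceleration.

Section~\ref{sec:model} describes the model and its low-rank structure. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:perf} proves the guarantee and the lower bounds. Section~\ref{sec:comp} compares sample counts, and Section~\ref{sec:summ} concludes.

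Bold letters denote vectors and matrices. We write $\chi(x)=e^{\mathrm j2\pi x}$. The spectral, Frobenius, nuclear and Schatten-$a$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_a}$. We assume $Q,n\ge2$ and put $\lambda=\ln(Qn)>1$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

\section{System Model}
\label{sec:model}

\subsection{Received Signal}
We fix one Tx-Rx pair and drop its indices. The code $s(0),\dots,s(N-1)$ has unit energy. Let $\mc I=\{-\lfloor n/2\rfloor,\dots,\lceil n/2\rceil-1\}$. The spectrum of the code and its periodic band-limited extension are
\begin{equation*}
\hat s_l=\sum_{t=0}^{N-1}s(t)\chi(-lt/n),\qquad s(t)=\frac1n\sum_{l\in\mc I}\hat s_l\,\chi(lt/n).
\end{equation*}
Target $k$ has reflectivity $\beta_k\in\mathbb C$, Doppler shift $f_k$ in cycles per pulse, initial delay $\tau_k$ in cells, and range rate $\nu_k$ in cells per pulse. The noise-free data matrix is
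\begin{equation}\label{eq:Z}
[\mb Z]_{q,t}=\sum_{k=1}^K\beta_k\,\chi(f_kq)\,s(t-\tau_k-\nu_kq)
\end{equation}
for $0\le q<Q$ and $0\le t<n$. When every $\nu_k=0$ and every $\tau_k\in\{0,\dots,L\}$, this is the matrix of \cite{sun}.

\subsection{Operating Conditions}
Equation \eqref{eq:Z} keeps the following conditions from \cite{sun}.
\begin{description}
\item[\textbf{D1}] The transmit channels are separated before subsampling.
\item[\textbf{D2}] Motion within one pulse is neglected (stop-and-go).
\item[\textbf{D3}] Reflectivities and bistatic range rates are constant over the CPI.
\end{description}
The real numbers $f_k,\tau_k,\nu_k$ are unrestricted. This includes the physical relation $f_k=-f_cT_s\nu_k$, where $f_c$ is the carrier frequency and $T_s$ is the sampling interval.

Let $s_{\max}$ and $s_{\min}$ be the extreme values of $|\hat s_l|$ on $\mc I$, so that $s_{\min}\le1\le s_{\max}$. We add one condition.
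\begin{description}
\item[\textbf{D4}] The code is known, and $\kappa=s_{\max}/s_{\min}$ is finite.
\end{description}
Binary codes with $\kappa\le C$ exist for every $N\ge3$ \cite{flat}. Corollary~\ref{cor:any} treats codes that violate \textbf{D4}.

\subsection{Low-Rank Structure Along Diagonals}
For arrays indexed by $\mc G=\{0,\dots,Q-1\}\times\mc I$, define
\begin{equation}\label{eq:A}
[\mc A\mb X]_{q,t}=\frac1{\sqrt n}\sum_{l\in\mc I}\hat s_l\,\chi(lt/n)\,[\mb X]_{q,l}.
\end{equation}
The singular values of $\mc A$ lie in $[s_{\min},s_{\max}]$. We have $\mb Z=\mc A\mb X$, where
\begin{equation}\label{eq:X}
[\mb X]_{q,l}=\frac1{\sqrt n}\sum_{k=1}^K\beta_k\,\chi\Big(f_kq-\frac{\tau_kl+\nu_kql}{n}\Big).
\end{equation}

For $\epsilon\in\{0,1\}$, the map
\begin{equation}\label{eq:rot}
(x,y)\mapsto(q,l)=(x+y+\epsilon,\;x-y)
\end{equation}
is a bijection from $\mathbb Z^2$ onto the integer points with $q+l\equiv\epsilon\pmod 2$. A \emph{dyadic square} of side $b\in\{1,2,4,\dots\}$ is a product of two intervals of $b$ integers, each starting at a multiple of $b$. For each $\epsilon$, a \emph{tile} is a maximal dyadic square whose image under \eqref{eq:rot} lies in $\mc G$. Dyadic squares are nested or disjoint, so the images of the tiles partition $\mc G$. For a tile $\mc B$, let $\mb X_{\mc B}$ be the square matrix of the corresponding entries of $\mb X$, with row index $x$ and column index $y$. Define
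\begin{equation*}
\mc M_r=\{\mb U\in\mathbb C^{\mc G}:\rank\mb U_{\mc B}\le r\text{ for every tile }\mc B\}.
\end{equation*}

\begin{proposition}\label{prop:rank}
For all target parameters, the array \eqref{eq:X} belongs to $\mc M_K$.
\end{proposition}
\begin{IEEEproof}
Under \eqref{eq:rot}, $ql=(x^2+\epsilon x)-(y^2+\epsilon y)$. The phase of one target in \eqref{eq:X} therefore equals
\begin{align*}
f\epsilon&+\Big[\Big(f-\frac\tau n\Big)x-\frac\nu n(x^2+\epsilon x)\Big]\\
&+\Big[\Big(f+\frac\tau n\Big)y+\frac\nu n(y^2+\epsilon y)\Big].
\end{align*}
On each tile, the target thus contributes the outer product of a chirp in $x$ and a chirp in $y$.
\end{IEEEproof}

The tiles become small near the boundary of $\mc G$, but most pulses meet few of them. Let $g_q$ be the number of tiles that meet pulse $q$, and let $d_q=\min(q+1,Q-q)$.

\begin{lemma}\label{lem:tiles}
We have $g_q\le30(n/d_q+\lambda)$. Consequently, $\sum_qg_q\le C(Q+n)\lambda$.
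\end{lemma}
\begin{IEEEproof}
A tile of side $b$ spans $2b-1\le n$ values of $l$, so at most $\log_2(n+1)$ sides occur. Fix $\epsilon$ and $b$. Pulse $q$ corresponds to at most $(n+1)/2$ consecutive points of the line $x+y=q-\epsilon$. Any $w$ consecutive points of this line meet at most $2\lceil(w-1)/b\rceil+1$ dyadic squares of side $b$. Hence the pulse meets at most $n/b+3$ tiles of side $b$. We use this bound when $b>d_q/4$.

Now let $b\le d_q/4$, and let a tile of side $b$ contain $(q,l)$. By maximality, its parent square has a point outside $\mc G$. That point differs from $(q,l)$ by at most $4b-2<d_q$ in each coordinate. So $l$ is among the first or the last $4b-2$ elements of $\mc I$. Each of these two ends contains at most $2b-1$ points of the line and meets at most five tiles of side $b$.

Summing over $b$ and $\epsilon$ gives $g_q\le16n/d_q+20\log_2(n+1)$, which implies the first claim. The second follows from $\sum_q1/d_q\le4\lambda$.
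\end{IEEEproof}

\subsection{Reduced-Rate Sampling}
The receiver observes $\mb Y=\mb Z+\mb W$ on a random set $\Omega$, where $\mb W$ is noise. Each time sample $(q,t)$ belongs to $\Omega$ independently with probability $p_q>0$. The expected sample count is $h=n\sum_qp_q$.

The operator $\mc P_\Omega$ sets unobserved entries to zero. The operator $\mc R$ does the same and also divides row $q$ by $p_q$. We write
\begin{equation*}
\|\mb W\|_\Omega^2=\langle\mc R\mb W,\mb W\rangle=\sum_{(q,t)\in\Omega}|[\mb W]_{q,t}|^2/p_q .
\end{equation*}
For fixed $\mb W$, the mean of $\|\mb W\|_\Omega^2$ is $\|\mb W\|_F^2$.

\section{Data Matrix Recovery}
\label{sec:alg}
Let $\mc H_K$ replace every tile of an array by a best approximation of rank at most $K$. Since the tiles partition $\mc G$, this operator returns a nearest point of $\mc M_K$ in the Frobenius norm. The fusion center runs Algorithm~\ref{alg:main} for each Tx-Rx pair and passes the output to any full-rate localization method.

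\begin{algorithm}[H]
\caption{Singular value projection on diagonal tiles}
\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\mc P_\Omega\mb Y$, $\Omega$, the rates $p_q$, the code, an upper bound $K$ on the number of targets, and an iteration count $J$.
\State $\mb X_0\gets\mb 0$
\For{$i=0,\dots,J-1$}
\State $\mb X_{i+1}\gets\mc H_K\big(\mb X_i+\mc A^{-1}\mc R(\mb Y-\mc A\mb X_i)\big)$
\EndFor
\Statex \textbf{Output:} $\hat{\mb Z}_J=\mc A\mb X_J$.
\end{algorithmic}
\end{algorithm}

Each iteration uses two fast Fourier transforms per pulse and one singular value decomposition per tile. There is no search over delay, Doppler or range rate.

\section{Performance Analyses}
\label{sec:perf}

\subsection{Recoverability of $\mb Z$}
We use two published results.

\begin{theorem}[Ball, Carlen and Lieb \cite{bcl}]\label{thm:bcl}
For $1\le a\le2$ and matrices $\mb M,\mb M'$ of equal size,
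\begin{equation*}
\Big\|\tfrac{\mb M+\mb M'}2\Big\|_{S_a}^2+(a-1)\Big\|\tfrac{\mb M-\mb M'}2\Big\|_{S_a}^2\le\frac{\|\mb M\|_{S_a}^2+\|\mb M'\|_{S_a}^2}2 .
\end{equation*}
\end{theorem}

The second is Dudley's inequality, in the moment form obtained by integrating the tail bound of \cite[Thm.~8.1.6]{vershynin}.

\begin{theorem}\label{thm:dudley}
Let $\mc V$ be a bounded set of real vectors containing $\mb0$, with Euclidean covering numbers $\mc N(u)$. Let $\sigma_i$ be independent random signs. For $r\ge1$, the $L^r$ norm of $\sup_{\mb v\in\mc V}|\sum_i\sigma_iv_i|$ is at most
\begin{equation*}
C\int_0^\infty\sqrt{\ln\mc N(u)}\,du+C\sqrt r\,\operatorname{diam}\mc V .
\end{equation*}
\end{theorem}

Our main guarantee follows.

\begin{theorem}\label{thm:main}
There is a constant $C_0\ge1$ with the following property. Assume \textbf{D4} and, for all $q$,
\begin{equation}\label{eq:rate}
p_q\ge\min\Big\{1,\;C_0\kappa^2K\lambda^4\Big(\frac1{d_q}+\frac\lambda n\Big)\Big\}.
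\end{equation}
With probability at least $1-(Qn)^{-3}$, the bound
\begin{equation}\label{eq:err}
\|\hat{\mb Z}_J-\mb Z\|_F\le\kappa\big(2^{-J}\|\mb Z\|_F+5\|\mb W\|_\Omega\big)
\end{equation}
holds simultaneously for all $\mb Z$ of the form \eqref{eq:Z}, all $\mb W$ and all $J$. Equality in \eqref{eq:rate} gives $h\le C\kappa^2K(Q+n)\lambda^5$.
\end{theorem}

\begin{IEEEproof}
The bound on $h$ follows from $\sum_q1/d_q\le4\lambda$.

Put $\mc A_0=\mc A/s_{\max}$ and $\mc A_1=s_{\min}(\mc A^{-1})^H$. Both have the form \eqref{eq:A}, with multipliers of modulus at most one in place of $\hat s_l$. For a pair of arrays $w=(\mb U,\mb V)$, let $\mb H(w)=\mc A_0\mb U+\mc A_1\mb V$. Let $\mc T$ be the set of pairs with $\mb U,\mb V\in\mc M_{2K}$ and $\|\mb U\|_F,\|\mb V\|_F\le1$. The first three steps show that, with the stated probability,
\begin{equation}\label{eq:rip}
D\triangleq\sup_{w\in\mc T}\big|\|\mb H(w)\|_\Omega^2-\|\mb H(w)\|_F^2\big|\le\frac1{2\kappa}.
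\end{equation}
Samples with $p_q=1$ cancel in $D$. Let $\mc J$ be the set of the other samples, which we may assume nonempty. For $i=(q,t)\in\mc J$, put $\phi_i(w)=[\mb H(w)]_{q,t}/\sqrt{p_q}$ and $p_i=p_q$, and let $\delta_i$ be the indicator of $i\in\Omega$. Then
\begin{equation*}
D=\sup_{w\in\mc T}\Big|\sum_{i\in\mc J}(\delta_i-p_i)|\phi_i(w)|^2\Big|.
\end{equation*}

\textit{1) A uniformly convex norm:} With $a=1+1/\lambda$, define
\begin{equation*}
\|w\|_\circ^2=\frac1{4K}\sum_{\mc B}\big(\|\mb U_{\mc B}\|_{S_a}^2+\|\mb V_{\mc B}\|_{S_a}^2\big).
\end{equation*}
A matrix of rank at most $2K$ satisfies $\|\mb M\|_{S_a}^2\le2K\|\mb M\|_F^2$, so $\mc T$ lies in the unit ball of this norm. Summing Theorem~\ref{thm:bcl} over the tiles gives
\begin{equation}\label{eq:uc}
\Big\|\frac{w+w'}2\Big\|_\circ^2+\frac1\lambda\Big\|\frac{w-w'}2\Big\|_\circ^2\le\frac{\|w\|_\circ^2+\|w'\|_\circ^2}2 .
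\end{equation}

A pulse meets a tile in one antidiagonal, which has at most one entry in each row and each column. The moduli of these entries sum to at most the nuclear norm of the tile. For a tile of side $b\le e^\lambda$, we also have $\|\mb M\|_*\le b^{1-1/a}\|\mb M\|_{S_a}\le e\|\mb M\|_{S_a}$. By \eqref{eq:A} and the Cauchy--Schwarz inequality,
\begin{align}
|\phi_i(w)|&\le\frac1{\sqrt{np_q}}\sum_{\mc B\text{ meets }q}\big(\|\mb U_{\mc B}\|_*+\|\mb V_{\mc B}\|_*\big)\nonumber\\
&\le e\sqrt{\frac{8Kg_q}{np_q}}\,\|w\|_\circ\le\rho\|w\|_\circ ,\label{eq:phi}
\end{align}
where $\rho=43/(\sqrt{C_0}\,\kappa\lambda^2)$. The last inequality uses Lemma~\ref{lem:tiles} and \eqref{eq:rate}. This bound takes the place of a coherence assumption.

\textit{2) Covering numbers:} Let $\|w\|_\infty=\max_{i\in\mc J}|\phi_i(w)|$. For $0<u\le\rho$, fix a $u$-net of the complex disk of radius $\rho$ with at most $(3\rho/u)^2$ points. Given $w\in\mc T$, choose net points $c_i$ with $|\phi_i(w)-c_i|\le u$.

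Start from $w_0=0$ and an empty list of constraints. If $|\phi_i(w_k-w)|>3u$ for some $i$, append the convex constraint $|\phi_i(\cdot)-c_i|\le u$. Let $w_{k+1}$ be the unique pair of least norm $\|\cdot\|_\circ$ satisfying all constraints on the list. Since $w$ satisfies them, $\|w_{k+1}\|_\circ\le1$.

We have $|\phi_i(w_{k+1}-w)|\le2u$, so \eqref{eq:phi} gives $\|w_{k+1}-w_k\|_\circ>u/\rho$. The midpoint of $w_k$ and $w_{k+1}$ satisfies the first $k$ constraints, so its norm is at least $\|w_k\|_\circ$. By \eqref{eq:uc},
\begin{equation*}
\|w_{k+1}\|_\circ^2\ge\|w_k\|_\circ^2+\frac{u^2}{2\lambda\rho^2}.
\end{equation*}
The procedure therefore stops after at most $2\lambda\rho^2/u^2$ steps. Its last point is within $3u$ of $w$ in $\|\cdot\|_\infty$ and is determined by the list of pairs $(i,c_i)$.

Let $\mc N_\infty$ denote the covering numbers of $\mc T$ in $\|\cdot\|_\infty$, with centers in $\mc T$. For $u\ge u_0\triangleq\rho/\sqrt{Qn}$, each list entry has at most $9(Qn)^2$ possible values. Hence
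\begin{equation*}
\ln\mc N_\infty(6u)\le C\lambda^2\rho^2/u^2 .
\end{equation*}
For $u<u_0$, recording every $c_i$ gives $\ln\mc N_\infty(6u)\le2Qn\ln(3\rho/u)$. Also $\mc N_\infty(\rho)=1$. Integrating over the two ranges yields
\begin{equation}\label{eq:ent}
\int_0^\infty\sqrt{\ln\mc N_\infty(u)}\,du\le C\rho\lambda^2 .
\end{equation}

\textit{3) Concentration:} Condition on $\Omega$, and let $S^2=\sup_{w\in\mc T}\sum_{i\in\mc J}\delta_i|\phi_i(w)|^2$. Since $\|\mb H(w)\|_F\le2$, we have $S^2\le4+D$. The map $w\mapsto(\delta_i|\phi_i(w)|^2)_{i\in\mc J}$ is $2S$-Lipschitz from $(\mc T,\|\cdot\|_\infty)$ to Euclidean space. Its image contains $\mb 0$ and has diameter at most $4S\rho$.

Take $r=3\lambda$. Symmetrization, Theorem~\ref{thm:dudley} and \eqref{eq:ent} give
\begin{equation*}
\|D\|_{L^r}\le C_1\rho\lambda^2\|S\|_{L^r}\le C_1\rho\lambda^2\big(4+\|D\|_{L^r}\big)^{1/2},
\end{equation*}
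where $C_1$ does not depend on $C_0$. For large $C_0$, this implies $\|D\|_{L^r}\le3C_1\rho\lambda^2\le1/(2e\kappa)$. By Markov's inequality, \eqref{eq:rip} fails with probability at most $e^{-r}=(Qn)^{-3}$.

\textit{4) Convergence:} Assume \eqref{eq:rip}, and let $\mc E=\mathrm{Id}-\mc R$. Apply \eqref{eq:rip} to $(\mb U,\pm\mb V)$, subtract, and rotate the phase of $\mb V$. Then apply it to $(\mb0,\mb V)$. After scaling, we obtain for all $\mb U,\mb V\in\mc M_{2K}$
\begin{align}
|\langle\mc E\mc A_0\mb U,\mc A_1\mb V\rangle|&\le\|\mb U\|_F\|\mb V\|_F/(4\kappa),\label{eq:b1}\\
\|\mc A_1\mb V\|_\Omega&\le\sqrt{3/2}\,\|\mb V\|_F.\label{eq:b2}
\end{align}
By Proposition~\ref{prop:rank}, $\bm\Delta_i=\mb X_i-\mb X$ lies in $\mc M_{2K}$. The argument $\mb G$ of $\mc H_K$ in iteration $i$ satisfies
\begin{equation*}
\mb G-\mb X=\mc A^{-1}(\mc E\mc A\bm\Delta_i+\mc R\mb W).
\end{equation*}
Expanding $\|\mb G-\mb X_{i+1}\|_F^2\le\|\mb G-\mb X\|_F^2$ gives
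\begin{align*}
\|\bm\Delta_{i+1}\|_F^2&\le2|\langle\mb G-\mb X,\bm\Delta_{i+1}\rangle|\\
&\le2\kappa|\langle\mc E\mc A_0\bm\Delta_i,\mc A_1\bm\Delta_{i+1}\rangle|\\
&\quad+2\|\mb W\|_\Omega\|\mc A_1\bm\Delta_{i+1}\|_\Omega/s_{\min}.
\end{align*}
By \eqref{eq:b1} and \eqref{eq:b2},
\begin{equation*}
\|\bm\Delta_{i+1}\|_F\le\tfrac12\|\bm\Delta_i\|_F+\sqrt6\,\|\mb W\|_\Omega/s_{\min}.
\end{equation*}
Iterating from $\|\bm\Delta_0\|_F\le\|\mb Z\|_F/s_{\min}$ and multiplying by $s_{\max}$ proves \eqref{eq:err}.
\end{IEEEproof}

\textbf{Remarks:} Without noise, the iterates converge to $\mb Z$ exactly. The theorem concerns the data matrix. The parameters of nearly coincident targets remain ill-conditioned, as they are at the Nyquist rate.

Two consequences bring the setting closer to that of \cite{sun}. The first removes \textbf{D4}.

\begin{corollary}\label{cor:any}
For any code of length $N$, known or not, Theorem~\ref{thm:main} holds with $\kappa$ replaced by $1$ and $K$ by $KN$, if Algorithm~\ref{alg:main} is run with $\hat s_l\equiv1$.
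\end{corollary}
\begin{IEEEproof}
The code is a combination of $N$ shifts of the one-chip code, whose spectrum is $1$. Thus \eqref{eq:Z} is a scene of $KN$ targets for that code.
\end{IEEEproof}

The second uses the same sampling rate in every pulse.

\begin{corollary}\label{cor:unif}
Assume \textbf{D4} and $\mb W=\mb0$. Let $d\ge1$ be an integer and $p_q\equiv p\ge C\kappa^2Kd\lambda^5/\min(Q,n)$. With probability at least $1-(Qn)^{-3}$, the central rows $\{q:d_q-\frac12\ge Q/4\}$ of every matrix \eqref{eq:Z} can be recovered in $2d$ iterations with Frobenius error at most $6\kappa2^{-d}\|\mb Z\|_F$.
\end{corollary}
\begin{IEEEproof}
Multiply row $q$ by $\omega_q=\sin^d(\pi(q+\frac12)/Q)$. This taper is a sum of $d+1$ complex exponentials, so the result is a scene of $K(d+1)$ targets. Treat the rows with $d_q-\frac12\le Q/12$ as fully observed, with all values zero. Then \eqref{eq:rate} holds with $K(d+1)$ in place of $K$.

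The inserted zeros amount to noise with $\|\mb W\|_\Omega\le\sin^d(\pi/12)\|\mb Z\|_F$. Since $\sin(\pi/12)>1/4$, the error \eqref{eq:err} at $J=2d$ is at most $6\kappa\sin^d(\pi/12)\|\mb Z\|_F$. Finally, divide the central rows by $\omega_q\ge\sin^d(\pi/4)\ge2^d\sin^d(\pi/12)$.
\end{IEEEproof}

\subsection{Lower Bounds for Standard Completion}
The program used in \cite{sun} is
\begin{equation}\label{eq:nnm}
\min\|\mb M\|_*\quad\text{subject to}\quad\|\mc P_\Omega(\mb M-\mb Y)\|_F\le\delta .
\end{equation}
Let $\hat{\mb Z}$ be any minimizer, and let $\varepsilon=\|\hat{\mb Z}-\mb Z\|_F/\|\mb Z\|_F$. No sharper analysis of \eqref{eq:nnm} can match Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:nnm}
Consider one target with $\beta\ne0$, any code, and any rates $p_q$.
\begin{enumerate}
\item If $m=|\nu|Q$ satisfies $0<m\le\min(Q,n)$, and $\delta\ge\|\mc P_\Omega\mb W\|_F$, then
\begin{equation*}
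\mathbb E\,\varepsilon\ge1-s_{\max}\sqrt{\frac{2h}{m\max(Q,n)}} .
\end{equation*}
\item If $\nu=0$, $\tau\in\{0,\dots,L\}$, $\mb W=\mb0$ and $\delta=0$, then $\mathbb E\,\varepsilon^2\ge1-hN/(Qn)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Every row of $\mb Z$ has energy $|\beta|^2$.

1) The large sieve inequality \cite{mv} states that if the points $\alpha_q$ are $\gamma$-separated modulo one, then $\|[\chi(l\alpha_q)]_{q,\,l\in\mc I}\|^2\le n+1/\gamma$. Since $m\le n$, it applies to $\alpha_q=-\nu q/n$ with $\gamma=|\nu|/n$. By \eqref{eq:X},
\begin{equation*}
\|\mb Z\|^2\le s_{\max}^2|\beta|^2(1+Q/m)\le2s_{\max}^2\|\mb Z\|_F^2/m .
\end{equation*}
The matrix $\mc P_\Omega\mb Z$ is feasible for \eqref{eq:nnm}, so
\begin{align*}
\mathbb E\|\hat{\mb Z}\|_*&\le\sqrt{\min(Q,n)}\;\mathbb E\|\mc P_\Omega\mb Z\|_F\\
&\le\sqrt{h/\max(Q,n)}\,\|\mb Z\|_F .
\end{align*}
Combine these with $\varepsilon\|\mb Z\|_F^2\ge|\langle\mb Z-\hat{\mb Z},\mb Z\rangle|\ge\|\mb Z\|_F^2-\|\hat{\mb Z}\|_*\|\mb Z\|$.

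2) With probability at least $1-Np_q$, row $q$ has no sample inside the echo. That row of $\hat{\mb Z}$ is then zero. Otherwise, setting it to zero would keep feasibility and strictly lower the nuclear norm. Averaging over $q$ gives the claim.
\end{IEEEproof}

\subsection{Lower Bound for Any Recovery Method}
A standard dimension count shows how much room is left.

\begin{proposition}\label{prop:info}
Let $2K\le Q$. If the samples in a fixed set $\Omega$ determine every matrix of the form \eqref{eq:Z}, then $|\Omega|\ge2K\lfloor n/N\rfloor$. This holds even if only $\nu_k=0$ is allowed.
\end{proposition}
\begin{IEEEproof}
The delays $0,N,\dots,(\lfloor n/N\rfloor-1)N$ place the echo in disjoint groups of columns. At one such delay, $2K$ Doppler shifts that are distinct modulo one give $2K$ linearly independent matrices. If the group contains fewer than $2K$ samples, a nonzero combination of them vanishes on $\Omega$. It is the difference of two distinct $K$-target matrices with the same samples.
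\end{IEEEproof}

By Corollary~\ref{cor:any}, for bounded $N$ and $2K\le Q\le n$, the least possible sample count therefore lies between constant multiples of $Kn$ and $Kn\lambda^5$.

\subsection{Accelerating Targets}
We now ask whether a different preprocessing could also remove the constant range rate in \textbf{D3}. Let $\bth=(\tau,\nu,\alpha)$, and let the delay in pulse $q$ be $x_q=\tau+\nu q+\alpha q^2$. Write $F=nf_cT_s$ for the carrier frequency in spectral bins, and assume $F>n/2$. Up to a scalar, the equalized array of one target is
\begin{equation*}
[\mb X(\bth)]_{q,l}=\chi\big(-(F+l)x_q/n\big).
\end{equation*}

A \emph{rank-one layout} for a set $\Theta\subset\mathbb R^3$ is a finite family of linear maps $\mc L_i:\mathbb C^{\mc G}\to\mathbb C^{a_i\times b_i}$ with two properties. The maps are jointly injective, and $\rank\mc L_i\mb X(\bth)\le1$ for all $i$ and all $\bth\in\Theta$. The \emph{size} of the layout is $\sum_i(a_i+b_i)$, the number of factor entries per target. The maps may mix, weight and repeat samples arbitrarily.

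For $\Theta=\{\alpha=0\}$, the tiles form a rank-one layout. A tile of side $b$ meets $2b-1$ pulses, so the size is at most $2\sum_qg_q\le C(Q+n)\lambda$. Any interval of accelerations changes the answer.

\begin{theorem}\label{thm:acc}
Let $n\ge16$, and let $\Theta$ have nonempty interior. Every rank-one layout for $\Theta$ has size at least $2Q\sqrt n$. Equality is attained when $n$ is a perfect square.
\end{theorem}
\begin{IEEEproof}
Each row of $\mb X(\bth)$ is a geometric sequence, so reshaping it into a $\sqrt n\times\sqrt n$ matrix gives rank one. This proves the last claim.

By joint injectivity, the ranks of the linear maps $\mc L_i$ sum to at least $Qn$. It therefore suffices to show that each member $\mc L$, with values in $\mathbb C^{a\times b}$, satisfies
\begin{equation}\label{eq:goal}
\rank\mc L\le\tfrac12\sqrt n\,(a+b).
\end{equation}

We call $\mb w$ the \emph{exponent} of the function $\chi(-\langle\mb w,\bth\rangle/n)$. Functions with distinct exponents are linearly independent on every open set. The entries of $\mb X(\bth)$ have the distinct exponents $(F+l)(1,q,q^2)$, with $F+l>0$. These lie on the cone $\mc C=\{\mb w:w_0w_2=w_1^2\}$.

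Put $\mb T=\mc L\mb X(\bth)$. Then $\rank\mc L$ is the dimension of the span of the entries of $\mb T$, viewed as functions of $\bth$. The $2\times2$ minors of $\mb T$ vanish on an open set, so all their coefficients vanish. Group the terms of $\mb T$ by pulse as $\mb T=\sum_q\mb T_q(x_q)$, and call $q$ \emph{active} if $\mb T_q\not\equiv\mb0$.

We may assume that the entry $T_{11}$ is not identically zero. For constant vectors $\mb c$ and $\mb d$, let $u_{\mb c}=\sum_ic_iT_{i1}$ and $v_{\mb d}=\sum_jT_{1j}d_j$. The vanishing minors give
\begin{equation}\label{eq:fac}
(\mb c^T\mb T\mb d)\,T_{11}=u_{\mb c}v_{\mb d}.
\end{equation}
Let $a'\le a$ and $b'\le b$ be the dimensions of the spaces $\{u_{\mb c}\}$ and $\{v_{\mb d}\}$. By \eqref{eq:fac}, $\rank\mc L\le a'b'$. If $\min(a',b')\le2$, then \eqref{eq:goal} follows from $n\ge16$. So assume $a',b'\ge3$. We show that only one pulse is active.

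\textit{1) If $q_0$ is active and $u_{\mb c},v_{\mb d}\not\equiv0$, then $\mb c^T\mb T_{q_0}\mb d\not\equiv0$:} Order $\mathbb R^3$ by the functional $\xi(\mb w)=-(w_2-2q_0w_1+q_0^2w_0)$, breaking ties lexicographically. Write $\lead u$ for the largest exponent of a nonzero function $u$. Then $\lead(uv)=\lead u+\lead v$. Define
\begin{align*}
\mc S_1&=\{\lead u_{\mb c}-\lead T_{11}:u_{\mb c}\not\equiv0\},\\
\mc S_2&=\{\lead v_{\mb d}:v_{\mb d}\not\equiv0\}.
\end{align*}
Gaussian elimination shows that $|\mc S_1|=a'$ and $|\mc S_2|=b'$. By \eqref{eq:fac}, $\mc S_1+\mc S_2$ is the set of leading exponents of the nonzero functions $\mb c^T\mb T\mb d$. In particular, $\mc S_1+\mc S_2\subset\mc C$.

Let $B$ be the symmetric bilinear form of $w_0w_2-w_1^2$. Taking a mixed difference of this quadratic form gives $B(\mb y-\mb y',\mb z-\mb z')=0$ for all $\mb y,\mb y'\in\mc S_1$ and $\mb z,\mb z'\in\mc S_2$. Since $B$ is nondegenerate on $\mathbb R^3$, one of the two sets lies on a line. Say it is $\mc S_1$; the other case is symmetric. For each $\mb z\in\mc S_2$, the line through $\mc S_1+\mb z$ meets $\mc C$ in at least three points, so it lies in $\mc C$. It then passes through the origin, because $B$ does not vanish identically on any plane. These lines are parallel, so they coincide. Thus $\mc S_1+\mc S_2$ lies on a single line through the origin.

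On the exponents of pulse $q$, we have $\xi=-(F+l)(q-q_0)^2$. Since $q_0$ is active, some entry of $\mb T$ has its leading exponent in pulse $q_0$. The line above is therefore spanned by $(1,q_0,q_0^2)$. Hence every nonzero $\mb c^T\mb T\mb d$ has its leading exponent in pulse $q_0$, as claimed.

\textit{2) Two pulses cannot both be active:} Suppose that $q_0<q_1$ are active, with no active pulse between them. In each $2\times2$ minor of $\mb T$, the terms with $\xi=0$ form the corresponding minor of $\mb T_{q_0}$. So $\rank\mb T_{q_0}(x)\le1$ for all $x$, and likewise for $q_1$.

Next use the functional $w_2-(q_0+q_1)w_1+q_0q_1w_0$. On pulse $q$ it equals $(F+l)(q-q_0)(q-q_1)$, which is zero for $q_0,q_1$ and positive for every other active pulse. Collecting the terms on which it vanishes shows that
\begin{equation*}
\rank\big(\mb T_{q_0}(x)+\mb T_{q_1}(x')\big)\le1 .
\end{equation*}
This holds for all real $x,x'$, because $x_{q_0}$ and $x_{q_1}$ are independent linear functions of $\bth$.

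Fix $x'$ with $\mb T_{q_1}(x')=\mb g\mb r^T\ne\mb0$. Two rank-one matrices whose sum has rank at most one share their column space or their row space. So for each $x$, either all columns of $\mb T_{q_0}(x)$ are multiples of $\mb g$, or all its rows are multiples of $\mb r^T$. By analyticity, one alternative holds for all $x$. By symmetry, say it is the first. Since $a'\ge3$, there is $\mb c$ with $\mb c^T\mb g=0$ and $u_{\mb c}\not\equiv0$. Then $\mb c^T\mb T_{q_0}\equiv\mb0$, which contradicts step 1.

With one active pulse, $\rank\mc L\le\min(n,ab)\le\sqrt{nab}$, and \eqref{eq:goal} follows.
\end{IEEEproof}

\textbf{Remarks:} Theorem~\ref{thm:acc} concerns exact rank one per target. It does not exclude approximate layouts or layouts of higher rank per target. A small acceleration can be absorbed into $\mb W$ in \eqref{eq:err}.

\section{Comparison of Sample Counts}
\label{sec:comp}
Table~\ref{tab:comp} evaluates the bounds for $Q=n$, one target, and a code with $\kappa\le C$ and $N\le n/2$. The target may cross up to $n/2$ cells. The second row holds because a method that recovers each pulse from its own samples must sample every group of $N$ cells in every pulse.

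\begin{table}[h]
\centering
\caption{Worst-case sample counts for one migrating target}
\label{tab:comp}
\begin{tabular}{ll}
\toprule
Method & Samples\\
\midrule
Program \eqref{eq:nnm}, for $\mathbb E\,\varepsilon\le1/2$ & at least $n^2/(16s_{\max}^2)$\\
Any exact pulse-by-pulse method & at least $n\lfloor n/N\rfloor$\\
Algorithm~\ref{alg:main} & $O(n\log^5n)$\\
Any exact method, fixed pattern & at least $2\lfloor n/N\rfloor$\\
\bottomrule
\end{tabular}
\end{table}

The gain is largest for short pulses in a long window. For bounded $N$, the first two methods need a constant fraction of the Nyquist samples, while Algorithm~\ref{alg:main} is nearly optimal. For long codes, a gap of about $N$ remains between the last two rows, and parametric methods may need fewer samples than ours.

These comparisons are asymptotic, and we report no simulations. At the dimensions used in \cite{sun}, $Q=128$ and $n=264$, condition \eqref{eq:rate} forces $p_q=1$. Proposition~\ref{prop:rank} is exact at every size.

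\section{Summary}
\label{sec:summ}
Low-rank recovery in WS-MIMO radar does not require slow targets. Under \textbf{D1}--\textbf{D4}, reading the equalized spectrum along diagonals gives blocks of rank at most $K$ at every constant range rate. For spectrally flat codes, this yields stable recovery from a number of samples nearly linear in $K(Q+n)$, regardless of target separation, migration and duty cycle. The count is nearly optimal for codes of bounded length when $2K\le Q\le n$. For accelerating targets, the size of an exact rank-one layout is at least $2Q\sqrt n$ when $n\ge16$. The optimal count for long codes, and approximate layouts for accelerating targets, are not settled here.

\end{document}
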